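\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[lined,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mB}{\mathrm{B}}
\newcommand{\vol}{\mathrm{vol}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short convergence proof for steepest descent\\ with a politician}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck and Lee showed that steepest descent with their geometric politician converges as fast as gradient descent and, up to a logarithm of the condition number, as fast as a cutting plane method. Their proof studies intersections of balls through self-concordant barriers. We give a short proof of the full theorem in which the triangle inequality replaces this analysis. A variant of the argument removes the logarithm from the asymptotic rate.
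\end{abstract}

\section{Introduction}
Black-box convex optimization \citep{NY83,Nes04,Bub15} offers two classical linear rates for a smooth and strongly convex function $f$ on $\R^n$. Gradient descent has the rate $1-1/\kappa$, where $\kappa$ is the condition number, and the center of gravity method has the rate $1-1/\Theta(n)$. \citet{BL16} merge the two methods by means of the following notion.

\begin{definition}
A politician for $f$ is a rule which, given a query $x$ and the first order information collected so far, selects a point $y$ with $f(y)\le f(x)$ and reports $y$, $f(y)$ and $\nabla f(y)$.
\end{definition}

Their \emph{geometric politician} (Section \ref{sec:pol}) maintains an intersection of balls, built from a guess of the strong convexity parameter, and searches the line between the query and a center of this region (Section \ref{sec:center}). When the region becomes empty the guess is lowered, an event called a restart. Their main theorem states that steepest descent with this politician, denoted SD$+$, has the rate $1-1/\Theta(\min(n\log\kappa,\kappa))$.

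The only proof we know of is the original one. Its core is a geometric lemma \citep[Lemma 1]{BL16}: an intersection of $k$ balls with small volume lies entirely near the boundary of a single one of them. This is proved by rounding the region with the Dikin ellipsoid of a self-concordant barrier, and comparing the determinant and the trace of the barrier's Hessian. It loses a factor $k^2$, which has to be absorbed afterwards. Since progress in function value shrinks the balls, the lemma shows that a small region is about to become empty, unless the error is already small.

In this paper we observe that there is no need to single out a ball. A gradient step shrinks \emph{all} the radii by some margin $\eta$. Hence any point which survives the step is the center of a ball of radius $\eta$ inside the previous region, and this bounds the volume from below. The resulting proof (Section \ref{sec:conv}) uses no barrier and no rounding, loses nothing in the number of balls, and treats both centers of the theorem at once. We keep from \citet{BL16} the standard gradient descent estimates, the count of restarts, and the idea of playing the shrinking of the balls against the volume. Comparing an inner with an outer ball is the usual way to finish a cutting plane analysis. The one geometric input, needed in the original proof as well, is the classical inequality for central cuts; for completeness we prove it in Appendix \ref{app:cut}.

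\section{Geometric politician}\label{sec:pol}
Throughout, $\alpha \mathrm{I}\preceq\nabla^2 f(x)\preceq\beta \mathrm{I}$ for all $x\in\R^n$, with $\alpha>0$. We write $\kappa=\beta/\alpha$, and $x^*$ for the minimizer of $f$. For a guess $a>0$ of $\alpha$ and a level $v$, let
\begin{equation}\label{eq:ball}
\mB(y,a,v)=\Big\{z\in\R^n:\ f(y)+\langle\nabla f(y),z-y\rangle+\frac a2\|z-y\|^2\le v\Big\}.
\end{equation}
Completing the square shows that this is the ball with\footnote{The center is printed as $y+\nabla f(y)/a$ in \citet{BL16}. This is a sign misprint: for $f(x)=\frac\alpha2\|x\|^2$ and $a=\alpha$ that ball would miss $x^*$.}
\begin{equation}\label{eq:radius}
\text{center}\quad y-\frac{\nabla f(y)}{a}\qquad\text{and squared radius}\quad \frac{\|\nabla f(y)\|^2}{a^2}-\frac2a\big(f(y)-v\big),
\end{equation}
and that it is empty if the last number is negative. These balls come from \citet{BLS15}; see \citet{DFR18} for their description as sublevel sets. After the points $y_0,\dots,y_k$ the politician's region is
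\[
K_k(a)=\bigcap_{i=0}^k \mB\Big(y_i,a,\min_{j\le k}f(y_j)\Big),\qquad K_k(+\infty)=\bigcap_{a>0}K_k(a).
\]
The region shrinks as $a$ grows, and $x^*\in K_k(\alpha)$ by strong convexity. Since balls are strictly convex, a nonempty region is either a convex body or a single point, which is then its own center. Algorithm \ref{alg} describes SD$+$.

\begin{algorithm}[ht]
\caption{SD$+$ \citep{BL16}}\label{alg}
\DontPrintSemicolon
\textbf{Input:} a point $y_0=x_0$ and an upper bound $\alpha_0\in[\alpha,+\infty]$.\;
\For{$k=0,1,2,\dots$}{
Let $x_{k+1}$ minimize $f$ on $\{y_k-\tau\nabla f(y_k):\tau\in\R\}$.\;
Let $c_k$ be the center of $K_k:=K_k(\alpha_k)$.\;
Let $y_{k+1}$ minimize $f$ on $\{\tau x_{k+1}+(1-\tau)c_k:\tau\in\R\}$.\;
\eIf{$K_{k+1}(\alpha_k)\ne\emptyset$}
{$\alpha_{k+1}=\alpha_k$.\;}
{$\alpha_{k+1}=\frac14\max\{a:K_{k+1}(a)\neq\emptyset\}$ (a restart).\;}
}
\end{algorithm}

By construction every $K_k$ is nonempty, and each restart divides the guess by at least $4$.

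\section{Center of gravity and John center}\label{sec:center}
The theorem allows two choices for the center $c(K)$ of a convex body $K$. Each comes with a measure of size $V(K)$.
\begin{itemize}
\item $c(K)$ is the center of gravity of $K$, and $V(K)$ is the volume of $K$.
\item $c(K)$ is the center of the John ellipsoid of $K$, the ellipsoid of largest volume inside $K$, and $V(K)$ is the volume of that ellipsoid.
\end{itemize}
In both cases $V$ is monotone under inclusion and equals the volume on balls. The only other property needed in Section \ref{sec:conv} is due to \citet{Gru60} for the first center and to \citet{TKE88} for the second (see \citet{Kha90} and \citet{Zho26} for better constants in the second case).

\begin{proposition}\label{prop:cut}
If $K$ is a convex body and $H$ is a closed halfspace with $c(K)$ on its boundary, then $V(K\cap H)\le\frac89V(K)$.
\end{proposition}

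\section{Convergence of SD$+$}\label{sec:conv}
Let $\delta_k=f(y_k)-f(x^*)$, $g_k=\nabla f(y_k)$ and $L=\log_4(16\kappa)$. We prove Theorem 1 of \citet{BL16} with explicit constants.

\begin{theorem}\label{th:main}
With either center, SD$+$ satisfies for all $k\ge0$
\[
\delta_k\le\kappa\left(1-\frac1{\min(27nL,\ \kappa)}\right)^k\delta_0
\qquad\text{and}\qquad
\delta_k\le\frac{2\beta R^2}{k+4},
\]
where $R=\max_{f(x)\le f(x_0)}\|x-x^*\|$.
\end{theorem}

For $\kappa\ge2$ the minimum is $\Theta(\min(n\log\kappa,\kappa))$. For $\kappa<2$, where the $\log \kappa$ in that expression has to be read as a constant, the minimum is $\kappa$. We may assume $x_0\neq x^*$ and $k\geq 1$. The first lemma is the textbook analysis of gradient descent \citep[Section 2.1.5]{Nes04}.

\begin{lemma}\label{lem:gd}
One has $\delta_k\le(1-1/\kappa)^k\delta_0$ and $\delta_k\le2\beta R^2/(k+4)$.
\end{lemma}

\begin{proof}
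The two line searches give $f(y_{i+1})\le f(x_{i+1})\le f(y_i-g_i/\beta)$. By smoothness and then strong convexity,
\begin{equation}\label{eq:descent}
\delta_i-\delta_{i+1}\ \ge\ \frac{\|g_i\|^2}{2\beta}\ \ge\ \frac{\delta_i}{\kappa},
\end{equation}
which proves the first bound. For the second, assume $\delta_k>0$. Convexity gives $\delta_i\le R\|g_i\|$, so for $i<k$
\[
\frac1{\delta_{i+1}}-\frac1{\delta_i}\ge\frac{\delta_i-\delta_{i+1}}{\delta_i^2}\ge\frac1{2\beta R^2}.
\]
Sum over $i$ and use $\delta_0\le\beta R^2/2$.
\end{proof}

By \eqref{eq:descent} the values $f(y_i)$ are nonincreasing, so the level used in $K_k$ is $f(y_k)$. Next we count the restarts.

\begin{lemma}\label{lem:restart}
The guesses $\alpha_1\ge\alpha_2\ge\cdots$ lie in $[\alpha/4,\beta]$ and take at most $L$ distinct values.
\end{lemma}

\begin{proof}
The lower bound holds because $\alpha_0\ge\alpha$ and $K_k(\alpha)$ is never empty. If $k\ge1$ and $a>\beta$, then $\delta_0-\delta_k>\|g_0\|^2/(2a)$ by \eqref{eq:descent}, so $\mB(y_0,a,f(y_k))$ is empty by \eqref{eq:radius}. Thus $\alpha_k\le\beta$. Distinct values differ by a factor of at least $4$, so there are at most $1+\log_4(4\kappa)=L$ of them.
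\end{proof}

We come to the main step: a long run without a restart forces a small error.

\begin{lemma}\label{lem:run}
If $1\le s\le t$ and $\alpha_s=\alpha_{t+1}$, then $\delta_t\le8\kappa^2\,(8/9)^{(t-s)/n}\,\delta_0$.
\end{lemma}

\begin{proof}
Assume $\delta_t>0$, and put $a=\alpha_s$ and $D=\sqrt{2\beta\delta_0}/a$. The regions $K_s\supset\dots\supset K_{t+1}$ are nested. By \eqref{eq:radius} and \eqref{eq:descent}, all the balls defining them have radius at most $\max_i\|g_i\|/a\le D$.

\emph{The region $K_t$ contains a ball.} For $i\le t$, let $r_i$ and $r_i'$ be the radii of the concentric balls $\mB(y_i,a,f(y_t))$ and $\mB(y_i,a,f(y_{t+1}))$. Both contain the nonempty set $K_{t+1}$. By \eqref{eq:radius} and \eqref{eq:descent},
\[
r_i-r_i'\ \ge\ \frac{r_i^2-(r_i')^2}{2D}\ =\ \frac{\delta_t-\delta_{t+1}}{aD}\ \ge\ \frac{\delta_t}{a\kappa D}\ =:\ \eta .
\]
By the triangle inequality, the ball of radius $\eta$ around any point of $K_{t+1}$ lies in $K_t$. In particular $K_s,\dots,K_t$ are convex bodies.

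\emph{Each step is a central cut.} Let $s<j\le t$, so that $g_j\ne0$. The point $y_j$ minimizes $f$ on an affine set containing $c_{j-1}$, hence $\langle g_j,y_j-c_{j-1}\rangle=0$. By \eqref{eq:ball}, every $z\in K_j\subset \mB(y_j,a,f(y_j))$ therefore satisfies $\langle g_j,z-c_{j-1}\rangle=\langle g_j,z-y_j\rangle\le0$. Proposition \ref{prop:cut} gives $V(K_j)\le\frac89V(K_{j-1})$, and so
\begin{equation}\label{eq:volume}
V(K_t)\le(8/9)^{t-s}\,V(K_s).
\end{equation}

Since $K_t$ contains a ball of radius $\eta$, $K_s$ lies in a ball of radius $D$, and $a\ge\alpha/4$, we conclude that
\[
(8/9)^{(t-s)/n}\ \ge\ \frac\eta D\ =\ \frac{a\,\delta_t}{2\beta\kappa\,\delta_0}\ \ge\ \frac{\delta_t}{8\kappa^2\delta_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Lemma \ref{lem:gd} gives the second bound, and also the first one if $\kappa\le27nL$. So let $\kappa>27nL$. By Lemma \ref{lem:restart}, some $\ell\ge k/L$ consecutive terms of $\alpha_1,\dots,\alpha_k$ are equal. Hence
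\[
\frac{\delta_k}{\delta_0}\ \le\ 8\kappa^2(8/9)^{(\ell-2)/n}\ \le\ \kappa^3(8/9)^{k/(nL)}.
\]
The first inequality follows from Lemma \ref{lem:run} if $\ell\ge2$ and is trivial if $\ell=1$. The second uses $8(9/8)^2<27<\kappa$. Being at most $1$, the ratio $\delta_k/\delta_0$ is at most its own cube root. With Bernoulli's inequality this gives
\[
\frac{\delta_k}{\delta_0}\ \le\ \kappa\,(8/9)^{k/(3nL)}\ \le\ \kappa\left(1-\frac1{27nL}\right)^k.\qedhere
\]
\end{proof}

\section{Discussion}
\citet{BL16} ask whether another way of learning $\alpha$ could avoid the factor $\log\kappa$. Lemma \ref{lem:run} suggests a partial answer that leaves the algorithm unchanged. The lemma compares $\delta_t$ with $\delta_0$, so only the longest run contributes to the final bound. If one places a small copy of $K_s$ inside $K_t$ instead of a ball, then $\delta_t$ is compared with $\delta_s$, and the gains of all the runs multiply. The details are in Appendix \ref{app:add}.

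\begin{theorem}\label{th:add}
With either center, SD$+$ satisfies $\delta_{k+1}\le(46\kappa^2)^L\,(8/9)^{k/n}\,\delta_0$ for all $k\ge0$.
\end{theorem}

For $\kappa\ge2$ a relative error $\varepsilon$ is thus reached in $O(n\log^2\kappa+n\log(1/\varepsilon))$ steps, whereas the dimension dependent rate of Theorem \ref{th:main} gives $O(n\log^2\kappa+n\log\kappa\,\log(1/\varepsilon))$. The argument leaves the following questions open.
\begin{itemize}
\item Is the term $n\log^2\kappa$ necessary for SD$+$, or is $n\log\kappa$ enough?
\item Can one treat the volumetric center, or obtain the rate $1-1/\sqrt\kappa$? Both questions go back to \citet{BL16}, and lie outside the theorem proved there.
\end{itemize}

\appendix

\section{Central cuts}\label{app:cut}
We prove Proposition \ref{prop:cut}, with no claim of novelty. The use of Jensen's inequality for the first center is known (see for instance \citet{FLLMT25}), and the argument for the second is along the classical lines of \citet{TKE88} and \citet{Kha90}.

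\begin{proof}[Proof for the center of gravity]
Write $H=\{z:\langle u,z-c(K)\rangle\le0\}$. Let $Z$ be uniform in $K$, and put $X=\langle u,Z-c(K)\rangle$ and $F(\tau)=\mathbb P(X\ge \tau)$. By the Brunn--Minkowski inequality $F^{1/n}$ is concave where it is positive, and hence so is $\log F$. Since $\mathbb EX=0$ and $F(X)$ is uniform on $[0,1]$, Jensen's inequality gives $\log F(0)\ge\mathbb E\log F(X)=-1$. Thus $V(K\cap H)/V(K)\le1-1/e<8/9$.
\end{proof}

\begin{proof}[Proof for the John center]
Let $E$ be the John ellipsoid of $K$, let $E'$ be that of $K\cap H$, and let $U$ be the unit ball. Choose affine coordinates in which
\[
E=-w+A^{-1}U,\qquad E'=w+AU,
\]
with $A$ diagonal and positive. (Make $E$ a unit ball, rotate to the axes of $E'$, divide each coordinate by the square root of the corresponding semiaxis of $E'$, and translate.) The support function $h$ of $K$ satisfies
\[
h(p)+\langle w,p\rangle\ge\|A^{-1}p\|,\qquad h(p)-\langle w,p\rangle\ge\|Ap\|.
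\]
Adding these gives $h(p)\ge\|\frac12(A+A^{-1})p\|$. Multiplying them gives $h(p)^2\ge\|p\|^2+\langle w,p\rangle^2$, by Cauchy--Schwarz. So $K$ contains the ellipsoids $\frac12(A+A^{-1})U$ and $(\mathrm I+ww^\top)^{1/2}U$, and neither has larger volume than $E$.

Let $\mu$ be the smallest diagonal entry of $A$. The center $-w$ of $E$ lies on the boundary of $H$, so it is not interior to $E'$, and hence $2\|w\|\ge\mu$. All diagonal entries of $\frac12(A+A^{-1})$ are at least $1$. Therefore
\[
\frac{\vol E}{\vol E'}=(\det A^{-1})^2\ \ge\ \max\left(\frac{(\mu+\mu^{-1})^2}4,\ 1+\frac{\mu^2}4\right)\ \ge\ \frac98,
\]
where we use the first term if $\mu^2\le1/2$ and the second otherwise.
\end{proof}

\section{Additive cost of the restarts}\label{app:add}
This appendix is not needed for Theorem \ref{th:main}. It applies the homothety argument of the center of gravity method \citep[Section 2.1]{Bub15} to the quadratics in \eqref{eq:ball} rather than to $f$.

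\begin{proof}[Proof of Theorem \ref{th:add}]
Let $s,t,a$ be as in Lemma \ref{lem:run} and its proof, with $\delta_t>0$, and fix $z\in K_{t+1}$. Let $q_i(w)=f(y_i)+\langle g_i,w-y_i\rangle+\frac a2\|w-y_i\|^2$, whose minimizer is $p_i=y_i-g_i/a$. For $i\le t$ we have $q_i(z)\le f(y_{t+1})$, and we claim that
\[
q_i(w)\le f(y_{t+1})+36\kappa\delta_s\qquad\text{for all }w\in K_s.
\]
If $i\le s$, then $q_i(w)\le f(y_s)\le f(y_{t+1})+\delta_s$. If $i>s$, put $D_s=\sqrt{2\beta\delta_s}/a$. By \eqref{eq:radius} and \eqref{eq:descent}, the balls of index at least $s$ have radius at most $D_s$. Hence $\|w-z\|\le2D_s$ and $\|z-p_i\|\le D_s$, and
\[
q_i(w)=q_i(p_i)+\frac a2\|w-p_i\|^2\le q_i(z)+\frac{9\beta\delta_s}{a}\le f(y_{t+1})+36\kappa\delta_s .
\]
This proves the claim.

Now let $\lambda=\delta_t/(36\kappa^2\delta_s)\in(0,1)$. By convexity and \eqref{eq:descent}, on the set $(1-\lambda)z+\lambda K_s$ every $q_i$ with $i\le t$ is at most $f(y_{t+1})+\delta_t/\kappa\le f(y_t)$. This set therefore lies in $K_t$, which gives $\lambda^nV(K_s)\le V(K_t)$. As $V(K_s)>0$, inequality \eqref{eq:volume} yields
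\[
\delta_t\le36\kappa^2(8/9)^{(t-s)/n}\delta_s ,
\]
and this also holds if $\delta_t=0$. Consequently, whenever $s\geq 1$ and $\alpha_s=\dots=\alpha_{s+\ell-1}$,
\[
\delta_{s+\ell}\le46\kappa^2(8/9)^{\ell/n}\delta_s .
\]
Indeed this is trivial for $\ell=1$, and for $\ell\ge2$ one takes $t=s+\ell-2$ and uses $36(9/8)^2<46$. By Lemma \ref{lem:restart} the indices $1,\dots,k$ split into at most $L$ such runs. Multiplying the corresponding inequalities and using $\delta_1\le\delta_0$ proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bubeck(2015)]{Bub15}
S.~Bubeck. Convex optimization: Algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8(3--4):231--357, 2015.

\bibitem[Bubeck and Lee(2016)]{BL16}
S.~Bubeck and Y.~T. Lee. Black-box optimization with a politician. In \emph{Proceedings of the 33rd International Conference on Machine Learning}, PMLR 48:1624--1631, 2016. Statement numbers refer to arXiv:1602.04847.

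\bibitem[Bubeck et~al.(2015)]{BLS15}
S.~Bubeck, Y.~T. Lee, and M.~Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.

\bibitem[Drusvyatskiy et~al.(2018)]{DFR18}
D.~Drusvyatskiy, M.~Fazel, and S.~Roy. An optimal first order method based on optimal quadratic averaging. \emph{SIAM Journal on Optimization}, 28(1):251--271, 2018.

\bibitem[Fradelizi et~al.(2025)]{FLLMT25}
M.~Fradelizi, D.~Langharst, J.~Liu, F.~Mar\'in Sola, and S.~Tang. Gr\"unbaum's inequality for Gaussian and convex probability measures. arXiv:2507.06759, 2025.

\bibitem[Gr\"unbaum(1960)]{Gru60}
B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10:1257--1261, 1960.

\bibitem[Khachiyan(1990)]{Kha90}
L.~G. Khachiyan. An inequality for the volume of inscribed ellipsoids. \emph{Discrete \& Computational Geometry}, 5:219--222, 1990.

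\bibitem[Nemirovski and Yudin(1983)]{NY83}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2004)]{Nes04}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem[Tarasov et~al.(1988)]{TKE88}
S.~P. Tarasov, L.~G. Khachiyan, and I.~I. Erlikh. The method of inscribed ellipsoids. \emph{Soviet Mathematics Doklady}, 37(1):226--230, 1988.

\bibitem[Zhou(2026)]{Zho26}
L.~Zhou. Sharp volume contraction of a centrally cut John ellipsoid. arXiv:2611.29323, 2026.

\end{thebibliography}

\end{document}
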